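# How Far Can Revenue Capacity Fall as a Nonprofit's Assets Grow?

Claude

*Autonomous unpublished manuscript*

Keywords: **Capacity Allocation, Banking, Comparative Statics, Nonprofit.**

## Abstract

A nonprofit that funds its mission by selling a service must divide its assets among the mission, capacity for paying customers, and the bank. For a fixed price $p$ and i.i.d. demand, de Véricourt and Lobo showed that the banked amount is non-decreasing in the assets, and left open whether the capacity is. We show that it need not be, and we bound how far it can fall. We assume that the bank's gross return $\beta$ and the discount factor $\alpha$ satisfy $1\le\beta<1/\alpha<p$. For all such parameters there are Bernoulli demands under which the infinite-horizon optimal capacity changes direction infinitely often. With thin margins, little discounting and three periods, an arbitrarily small relative gain in assets can nearly halve the capacity. Yet for every finite-mean demand distribution and every horizon, additional assets never reduce the smallest optimal capacity by a factor of more than 3. If $1+1/n\le p\le\beta(1+1/n)$ for some positive integer $n$, the factor is at most $1+1/p$, and this is attained when $\alpha\beta$ is close enough to one.

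# 1 Introduction

A hospital that pays for free care with the fees of other patients faces a choice whenever its finances improve. It can treat more free patients, add capacity for paying patients, or enlarge its reserve. One would not expect a better financial position to call for cutting the activity that earns the money. This paper asks whether such a cut can be optimal, and how deep it can be.

We use the banking model of de Véricourt and Lobo (2005, 2009), and refer throughout to the 2005 version. An organization maximizes the expected discounted number of mission customers (M-customers) it serves. Its income comes from interest and from revenue customers (R-customers), whose demand is random and whose capacity is paid for in advance. Theorem 1 of that paper states that assets up to a threshold are split between capacity and the bank, and that the banked amount is monotone in the assets. The authors note that their first-order condition does not decide whether the capacity is also monotone. They report that it was non-decreasing in all their numerical examples.

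We first show that their theorem cannot be extended to the capacity for any parameters with $1\le\beta<1/\alpha<p$. For suitable Bernoulli demands and an infinite horizon, a range of assets is densely filled by intervals of two kinds. On the first kind, each additional dollar goes to capacity. On the second, it goes to the bank, along with further money withdrawn from capacity. Between any two of these intervals lie infinitely many of each kind (Theorem 1). A single reversal can also be large. When $\alpha\beta$ is close enough to one, three periods and three demand values make capacity fall by the factor $1+1/p$ (Theorem 2).

We then prove two bounds that hold for every horizon and all i.i.d. demands with finite mean, ties being resolved in favor of the smaller capacity. If $1+1/n\le p\le\beta(1+1/n)$ for a positive integer $n$, no reversal exceeds the factor $1+1/p$ (Theorem 3). At any price, no reversal exceeds the factor 3 (Theorem 4). The best constant valid for all parameters thus lies between 2 and 3. We do not determine it.

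Our work is related to the literature on wealth and risk taking. A risk-averse newsvendor orders more as wealth grows if absolute risk aversion is decreasing (Eeckhoudt, Gollier, and Schlesinger 1995), and other utilities can reverse such effects (Pratt 1964). Likewise, a gambler with a deadline may stake less when close to a goal (Kulldorff 1993). In those problems the utility is an input. Here the objective is linear, and all curvature comes from the demand distribution that also generates the current risk. This link is what limits the reversals.

In diffusion models of dividend payment, optimal risk exposure increases with reserves (Radner and Shepp 1996; Højgaard and Taksar 1999). Inventory models with financial constraints have policies described by critical levels (Chao, Chen, and Wang 2008; Li, Shubik, and Sobel 2013; Katehakis, Melamed, and Shi 2016), but they allow borrowing or have no payouts before the horizon. We know of no earlier counterexample for the present model, nor of a bound on the size of its reversals.

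Some of our tools are standard. Lemma 1 uses lattice and exchange arguments in the manner of Topkis (1978) and Quah (2007). Two-branch recursions with irregular solutions, like the one behind Theorem 1, are familiar from Dubins and Savage (1965).

Section 2 presents the model. Section 3 constructs the reversals, and Section 4 bounds their size. Section 5 discusses extensions, and Section 6 concludes.

# 2 Resource Allocation with Banking

## 2.1 The Model

In each period $t<T$, an organization with assets $a$ buys capacity $y\ge0$, banks $z\ge0$, and spends $a-y-z\ge0$ on M-customers. It starts the next period with $p(y\wedge\Theta)+\beta z$. The demands $\Theta\ge0$ are i.i.d. with finite mean, and may have atoms. All remaining assets go to the mission in period $T$, and we also allow $T=\infty$. Throughout,

$$1\le\beta<1/\alpha<p. \tag{1}$$

The last two inequalities define the nontrivial case identified by de Véricourt and Lobo. The first says that interest is nonnegative.

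We describe a decision by the assets it leaves if nothing is sold and if everything is sold:

$$\ell=\beta z,\qquad w=\beta z+py.$$

Decisions form the lattice $K=\{0\le\ell\le w\}$. Their cost $y+z$ equals

$$c(\ell,w)=\kappa\ell+w/p,\qquad \kappa=1/\beta-1/p>0.$$

With $H^u(\ell,w)=E\,u\big(w\wedge(\ell+p\Theta)\big)$, the optimality equations are $v_T(a)=a$ and $v_t=\mathcal Tv_{t+1}$, where

$$\mathcal Tu(a)=a+\max\{\alpha H^u(\ell,w)-c(\ell,w):(\ell,w)\in K,\ c(\ell,w)\le a\}. \tag{2}$$

Consider the continuous concave functions $u$ with $u(0)=0$ for which $u(a)-a$ is non-decreasing and bounded. For such $u$, the function $H^u$ is concave. It is also supermodular, since its integrand is $u(w)\wedge u(\ell+p\Theta)$. Further,

$$\alpha H^u-c\le \text{const}-y-(1-\alpha\beta)z.$$

Hence $\mathcal T$ maps this class into itself, and the maxima below are attained. As $\mathcal T$ is an $\alpha$-contraction in the supremum norm, the finite-horizon values converge uniformly to the infinite-horizon value.

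Fix a period, and write $v=v_t$ and $u=v_{t+1}$, with $u=v$ if $T=\infty$. Primes on functions denote **left** derivatives. The threshold $a^*$ is the smallest maximizer of $v(a)-a$. This function is strictly increasing on $[0,a^*]$, so every optimal decision at $a\le a^*$ costs exactly $a$.

As in the original paper, ties are resolved in favor of the smallest capacity. We denote the resulting decision by $y(a),z(a),\ell(a),w(a)$. Above $a^*$ we keep the decision taken at $a^*$, which remains optimal.

For $\lambda>1$, define

$$L_\lambda=\alpha H^u-\lambda c,\qquad S(\lambda)=\arg\max_{a\ge0}\{v(a)-\lambda a\}.$$

By (2), $v(a)-\lambda a=\max_{c\le a}\{L_\lambda-(\lambda-1)(a-c)\}$. Therefore

$$S(\lambda)=c\big(\arg\max\nolimits_K L_\lambda\big), \tag{3}$$

and the optimal decisions at $a\in S(\lambda)$ are exactly the maximizers of $L_\lambda$ that cost $a$.

## 2.2 The Marginal Value of Assets

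**Lemma 1**

*(i) The functions $\ell(a)$ and $w(a)$ are non-decreasing. Consequently $y(a)$ is continuous, with difference quotients in $[-\beta/(p-\beta),\,1]$.*

*(ii) For all $a>0$, $v'(a)\ge u'(a)$.*

**Proof.** (i) Let $a_0<a_1\le a^*$ have decisions $(\ell_0,w_0)$ and $(\ell_1,w_1)$. Suppose $\ell_1<\ell_0$, and put $\delta=p\kappa(\ell_0-\ell_1)$, so that $w_0+\delta<w_1$. The decisions $(\ell_1,w_0+\delta)$ and $(\ell_0,w_1-\delta)$ belong to $K$ and cost $a_0$ and $a_1$. By supermodularity and then concavity,

$$\begin{aligned}H^u(\ell_1,w_1)-H^u(\ell_1,w_0+\delta)&\le H^u(\ell_0,w_1)-H^u(\ell_0,w_0+\delta)\\&\le H^u(\ell_0,w_1-\delta)-H^u(\ell_0,w_0).\end{aligned}$$

Both new decisions are thus optimal. The second has capacity below $y(a_1)$, a contradiction.

If $w_1<w_0$, put $\delta=(w_0-w_1)/(p\kappa)$ and argue in the same way with $(\ell_0+\delta,w_1)$ and $(\ell_1-\delta,w_0)$. The first of these has capacity below $y(a_0)$. The bounds on the quotients follow from $y=a-\ell/\beta=(w-\beta a)/(p-\beta)$ on $[0,a^*]$.

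(ii) The claim is trivial for $T=\infty$ and for $t=T-1$. It suffices to show that $u_1'\ge u_2'$ implies $(\mathcal Tu_1)'\ge(\mathcal Tu_2)'$. Let $\lambda=(\mathcal Tu_2)'(a)$. All slopes are at least one, so we may assume $\lambda>1$.

Write $L^i=\alpha H^{u_i}-\lambda c$. By (3), some maximizer $x_2$ of $L^2$ costs $a$. Let $x_1$ maximize $L^1$. Since $u_1-u_2$ is non-decreasing and $L^2$ is supermodular,

$$L^1(x_1\vee x_2)-L^1(x_1)\ge L^2(x_1\vee x_2)-L^2(x_1)\ge L^2(x_2)-L^2(x_1\wedge x_2)\ge0.$$

So $\lambda$ is a supergradient of $\mathcal Tu_1$ at $c(x_1\vee x_2)\ge a$, which gives $(\mathcal Tu_1)'(a)\ge\lambda$. ■

**Lemma 2** *Consider the optimal decision at $a\in(0,a^*]$. If $y>0$, then*

$$v'(a)\le\alpha p\Pr(\Theta\ge y)\,u'(w)\qquad\text{and}\qquad \alpha p\Pr(\Theta\ge y)\ge1. \tag{4}$$

*If $\ell>0$, then*

$$\kappa\,v'(a)\le\alpha\Pr(\Theta\le y)\,u'(\ell). \tag{5}$$

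**Proof.** For small $\varepsilon>0$, the decision $(\ell,w-p\varepsilon)$ is feasible at $a-\varepsilon$. Hence

$$v(a)-v(a-\varepsilon)\le\alpha\Pr(\Theta>y-\varepsilon)\,[u(w)-u(w-p\varepsilon)].$$

Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives the first part of (4). The second follows because $w\ge a$, so that $u'(w)\le u'(a)\le v'(a)$.

For (5), use $(\ell-\varepsilon,w)$ at $a-\kappa\varepsilon$. The loss is at most $\alpha\Pr(\Theta<y+\varepsilon/p)\,[u(\ell)-u(\ell-\varepsilon)]$. ■

# 3 Capacity Reversals

## 3.1 Infinitely Many Reversals

The next result shows that both slope bounds of Lemma 1 are attained, for all parameters satisfying (1).

**Theorem 1** *Let $T=\infty$, and let $\Theta$ equal $0$ with probability $q$ and $1$ otherwise. Consider the nonempty interval of $q\in(0,1)$ for which*

$$1<\alpha p(1-q)<1+(p-1)(1-\alpha\beta). \tag{6}$$

*For all but countably many such $q$, there is an interval $I\subset[0,a^*]$ on which the optimal decision is unique, and an infinite family of disjoint nondegenerate subintervals of $I$, such that:*

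- *their union is dense in $I$;*
- *on each of them, $y(a)$ is affine with slope either $1$ or $-\beta/(p-\beta)$;*
- *between any two of them lie infinitely many with each of the two slopes.*

**Proof.** Define

$$r=\alpha p(1-q),\qquad d=\frac{\kappa}{\alpha q},\qquad h(\lambda)=\frac1q\Big(\frac{\lambda}{\alpha\beta}-(1-q)\Big).$$

Then $r>1$, and $d>1$ because $\alpha q<\alpha-1/p<\kappa$. Also $h(\lambda)-\lambda\ge h(1)-1>0$ for $\lambda\ge1$.

*Step 1: the threshold is below $p$.* Let $M=v(a^*)-a^*\ge0$, and let $(y,z)$ be optimal at $a^*$. Capacity above 1 is never used, so $y\le1$. Since $v(x)\le x+M$ for all $x$,

$$M\le\alpha\big(\beta z+p(1-q)y+M\big)-y-z.$$

Thus $(1-\alpha\beta)z\le r-1$, and (6) gives $a^*=y+z<p$.

*Step 2: a recursion for the linear pieces of $v$.* Let $m(\lambda)$ be the length of the interval $S(\lambda)\subset[0,a^*]$. The maximizers of $L_\lambda$ satisfy $\ell\le w\le\ell+p$, and on this strip

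$$L_\lambda=\alpha q\,[v(\ell)-\lambda d\,\ell]+\alpha(1-q)\,[v(w)-(\lambda/r)\,w].$$

If $\lambda>r$, the rectangle $S(\lambda d)\times S(\lambda/r)$ lies in the strip, by concavity and Step 1. Hence

$$\arg\max L_\lambda=S(\lambda d)\times S(\lambda/r),\qquad m(\lambda)=\kappa\,m(\lambda d)+m(\lambda/r)/p. \tag{7}$$

If $1<\lambda<r$, the second bracket is strictly increasing, so $w=\ell+p>a^*$ and $v(w)=w+M$. Substitution shows that the maximizing values of $\ell$ form $S(h(\lambda))$. Their cost is $1+\ell/\beta$, so

$$m(\lambda)=m(h(\lambda))/\beta. \tag{8}$$

If $\lambda=r$, every $\ell\in S(rd)$ and $w\in[a^*,\ell+p]$ is a maximizer. Therefore $m(r)>0$.

*Step 3: the possible slopes.* Let $R=\{\lambda>1:m(\lambda)>0\}$. Let $\mathcal P$ be the smallest set containing $r$ and closed under the maps

$$\lambda\mapsto r\lambda,\qquad\lambda\mapsto\lambda/d,\qquad\lambda\mapsto h^{-1}(\lambda)=\alpha\beta(q\lambda+1-q).$$

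We claim that $R\subset\mathcal P$. The function $\hat m(\lambda)=\lambda m(\lambda)$ is bounded by $v(a^*)$. By (7) and (8),

$$\begin{aligned}\hat m(\lambda)&=\alpha q\,\hat m(\lambda d)+\alpha(1-q)\,\hat m(\lambda/r)&&(\lambda>r),\\ \hat m(\lambda)&\le\alpha\,\hat m(h(\lambda))&&(1<\lambda<r).\end{aligned}$$

If $\lambda\notin\mathcal P$, the arguments on the right are also outside $\mathcal P$. The supremum of $\hat m$ outside $\mathcal P$ is then at most $\alpha$ times itself, and so is zero.

*Step 4: the exceptional values of $q$.* Both $r$ and $1/d$ are polynomials in $q$. Each element of $\mathcal P$ therefore has the form $Q(q)$, where $Q$ belongs to a countable family of polynomials depending only on $\alpha,\beta,p$.

Suppose that $\lambda\in(r,r^2)$ has both $\lambda/r\in R$ and $\lambda d\in R$. By (8) and Step 3, $h(\lambda/r)=Q_1(q)$ and $\lambda d=Q_2(q)$ for two members of the family. Since $rd=p\kappa(1-q)/q$,

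$$p\kappa\alpha\beta\,(1-q)\big(qQ_1(q)+1-q\big)=qQ_2(q).$$

This polynomial equation fails at $q=0$, so it has finitely many roots. We exclude them for every pair $Q_1,Q_2$.

For all positive integers $i,j$, we also exclude the finitely many roots of $(\alpha p(1-q))^i(\alpha q)^j=\kappa^j$. For the remaining $q$, the ratio $\ln r/\ln d$ is irrational.

*Step 5: $R$ is dense in $(1,\infty)$.* By (7) and $m(r)>0$, the set $R$ contains every $r^i$ with $i\ge1$, and then every $r^id^{-j}>r$ with $j\ge0$. By irrationality, these numbers are dense in $(r,\infty)$. Repeated application of $h$ carries any open subinterval of $(1,r)$ to an interval meeting $(r,\infty)$. Applying (8) up to the first such iterate shows that the subinterval meets $R$.

*Step 6: the policy.* Let $I$ be the union of the $S(\lambda)$ over $\lambda\in(r,r^2)$, which is an interval by concavity. By Step 4, at least one side of each rectangle in (7) is a point. The cost then determines the optimal decision uniquely.

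Take as subintervals those $S(\lambda)\subset I$ that have positive length. If $\lambda/r\in R$, then $\ell$ is constant on $S(\lambda)$ and $y$ has slope $1$. If $\lambda d\in R$, then $w$ is constant and $y$ has slope $-\beta/(p-\beta)$.

By Step 5, each case holds for a dense set of $\lambda\in(r,r^2)$. The sets $S(\lambda)$ are ordered by $\lambda$, which proves disjointness and the last claim. Finally, an open subinterval of $I$ either lies within one $S(\lambda)$ or contains $S(\lambda)$ for a whole interval of slopes. This proves density. ■

## 3.2 A Large Reversal

Capacity falls when the best outcome $w$ stays fixed while further assets improve the worst outcome $\ell$. Money in the bank raises both outcomes, so less capacity is needed to reach $w$. The next example makes this phase long.

**Theorem 2** *Assume that*

$$4p(1-\alpha\beta)<\beta(\alpha p-1)^2. \tag{9}$$

*For $T=3$, there is a demand distribution on $\{0,1,p+1\}$ under which the optimal first-period decision is unique on $[1+1/p,\,1+1/\beta]$, with*

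$$y(1+1/p)=1+1/p,\qquad y(1+1/\beta)=1.$$

**Proof.** Let the three probabilities be $q_0,q_1,g$, with $\alpha pg>1$. Nothing is banked in period 2, since $\alpha\beta<1$. Hence $u=v_2$ has slope $\alpha p(1-q_0)$ on $(0,1)$, slope $\alpha pg$ on $(1,p+1)$, and slope 1 afterwards.

Near any point with $0<\ell<1$ and $w=p+1$,

$$H^u=q_0\,u(\ell)+q_1\,u(\ell+p)+g\,u(w).$$

Its slope in $\ell$ is $\alpha pB$, where $B=q_0(1-q_0)+q_1g=g(1-g)+q_0q_1$. Set $\lambda=\alpha^2pB/\kappa$, so that $L_\lambda$ is locally constant in $\ell$. Suppose that

$$\kappa g/\alpha<B<\kappa pg^2, \tag{10}$$

or equivalently $\alpha pg<\lambda<(\alpha pg)^2$. Then $\lambda>1$, and $L_\lambda$ strictly decreases as $w$ leaves $p+1$ in either direction. By concavity, its maximizers lie on the line $w=p+1$ and include all points of that line with $0\le\ell\le1$. The conclusion follows from (3).

It remains to satisfy (10). For fixed $g$, the number $B$ can take any value between $g(1-g)$ and $g(1-g)+(1-g)^2/4$. The lower end is below $\kappa pg^2$ because $g>\beta/p$. At $g=1/(\alpha p)$, the upper end exceeds $\kappa g/\alpha$ exactly when (9) holds. Any $g$ slightly above $1/(\alpha p)$ therefore works. ■

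For instance, take $\alpha=0.95$, $\beta=1$, $p=2$, and demand $0,1,3$ with probabilities $0.20,0.25,0.55$. With assets $1.5$, the organization puts everything into capacity. With assets $2$, it buys one unit of capacity and banks the other.

Now let $\beta=1$ and $p\downarrow1$, with $\alpha$ close enough to one for (1) and (9) to hold. The ratio of the two asset levels tends to 1, while the ratio of the two capacities tends to 2.

# 4 The Size of Capacity Reversals

## 4.1 A Sharp Bound

**Theorem 3** *Assume that, for some positive integer $n$,*

$$1+1/n\le p\le\beta(1+1/n). \tag{11}$$

*Then for every demand distribution, horizon and period,*

$$y(a_0)\le(1+1/p)\,y(a_1)\qquad\text{whenever }a_0\le a_1.$$

*If (9) also holds, the constant cannot be improved.*

For $\beta=1$, condition (11) covers markups of 100%, 50%, 33⅓%, 25%, and so on. For $\beta=1.15$, the return used in the original numerical studies, it covers all $p\le1.725$ and all $p\in[2,2.3]$. For $\beta\ge4/3$, it covers all $p\le2\beta$.

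**Proof.** Sharpness is Theorem 2. Suppose that $a_0<a_1\le a^*$ and $y(a_0)>(1+1/p)s$, where $s=y(a_1)$. By continuity, we may take $a_1$ to be the first point after $a_0$ with capacity $s$. Write $\ell_1=\ell(a_1)$. By Lemma 1,

$$\ell_1\ge w(a_0)-ps=\beta z(a_0)+p\,(y(a_0)-s)>z(a_0)+s.$$

It follows that $y(a)>s$ for all $a\in[\ell_1,a_1)$. For $a\ge a_0$, this is the choice of $a_1$. For $a<a_0$, we have $y(a)=a-z(a)\ge\ell_1-z(a_0)>s$.

Let $g=\Pr(\Theta>s)$ and $\rho=\alpha pg$. Applying (4) at $a_0$ gives $\rho\ge1$. For $a\in[\ell_1,a_1)$, Lemmas 1 and 2 and the first inequality of (11) give

$$u'(a)\le v'(a)\le\rho\,u'(w(a)),\qquad w(a)\ge a+(p-1)y(a)\ge a+s/n.$$

Start at $\ell_1$ and iterate $a\mapsto w(a)$ until the result is at least $a_1$. Since $a_1\le\ell_1+s$, this takes at most $n$ steps, and possibly none. Therefore

$$u'(\ell_1)\le\rho^n u'(a_1)\le\rho^n v'(a_1).$$

Combining this with (5) at $a_1$ yields $\kappa\le\alpha(1-g)\rho^n$.

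Put $\sigma=\beta/p$. Then $\kappa=(1-\sigma)/\beta$ and $\rho=\alpha\beta g/\sigma$, while the second inequality of (11) reads $n\le\sigma/(1-\sigma)$. Hence

$$1\le\frac{\alpha\beta(1-g)}{1-\sigma}\Big(\frac{\alpha\beta g}{\sigma}\Big)^{\sigma/(1-\sigma)}.$$

Raise both sides to the power $1-\sigma$ and apply the weighted arithmetic-geometric mean inequality:

$$1\le\alpha\beta\Big(\frac{1-g}{1-\sigma}\Big)^{1-\sigma}\Big(\frac g\sigma\Big)^{\sigma}\le\alpha\beta.$$

This contradicts (1). ■

## 4.2 A Bound for All Prices

The general bound rests on a different monotone quantity, the gain from serving R-customers rather than banking everything. A small optimal capacity at high assets makes this gain small there, and hence at all lower assets. That requires $u$ to be strongly curved, which rules out a large capacity.

For an interval $J$, let $\tau_J$ be the tent function that vanishes outside $J$, rises linearly to 1 over the first fraction $\sigma=\beta/p$ of $J$, and falls linearly to 0 over the rest.

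**Theorem 4** *For all parameters satisfying (1), and every demand distribution, horizon and period,*

$$y(a_0)\le3\,y(a_1)\qquad\text{whenever }a_0\le a_1.$$

**Proof.** Let $a_0<a_1\le a^*$. Write $y,\ell,w$ for the decision at $a_0$, and put $s=y(a_1)$ and $x_1=\beta a_1$. Suppose that $y>3s$. For a capacity $b$ and a function $f$, define

$$X_b=p(b\wedge\Theta)-\beta b,\qquad\Delta^f(x,b)=Ef(x+X_b)-f(x).$$

By (4), $\eta=p\Pr(\Theta\ge y)-\beta$ is positive. Moreover,

$$EX_s\ge0,\qquad EX_b-EX_s\ge\eta\,(b-s)\quad\text{for }s\le b\le y. \tag{12}$$

*Step 1: the gain is monotone.* For $a\le a^*$, let

$$D(a)=\max_{0\le b\le a}\Delta^u(\beta a,b)=v(a)/\alpha-u(\beta a).$$

By Lemma 1(ii) and $\beta\ge1$, we have $D'(a)\ge(1/\alpha-\beta)\,u'(a)>0$.

Take any $J=[\ell_J,w_J]\subset[\ell,w]$ of length $pb>0$ with $b\ge s$. Its tent peaks at $x_J=\ell_J+\beta b=w_J-(p-\beta)b$. Since $w(a_1)\ge w\ge w_J$,

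$$x_1-x_J\ge(p-\beta)(b-s)\ge0. \tag{13}$$

Consequently,

$$\Delta^u(x_J,b)\le D(x_J/\beta)\le D(a_1)=\Delta^u(x_1,s). \tag{14}$$

*Step 2: optimality at $a_0$ limits the curvature.* Let $\lambda=u'(w)$, and let $\mu$ be the measure $-u''$ on $(\ell,w)$. With $e_k(x)=x\wedge k-k$, we have for $x\ge\ell$

$$u(x)=u(w)+\lambda(x-w)+\int e_k(x)\,\mu(dk)-\psi(x), \tag{15}$$

where $\psi$ is convex, non-decreasing, and zero for $x\le w$. All arguments of $u$ in (14) are at least $\ell$, by Lemma 1(i).

Moving a small amount from capacity to the bank cannot help at $a_0$. Per unit moved, the outcome rises by $\beta$ if $\Theta<y$ and falls by $p-\beta$ otherwise. With $u'_+$ the right derivative, monotone convergence gives

$$\beta\,E\big[u'_+(\ell+p\Theta);\,\Theta<y\big]\le(p-\beta)\Pr(\Theta\ge y)\,\lambda.$$

Now $u'_+(x)=\lambda+\mu((x,w))$ for $\ell\le x<w$. Writing $\Phi(k)=\Pr(\ell+p\Theta<k)$, we conclude that the measure

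$$\nu(dk)=\frac{\beta\,\Phi(k)}{\lambda\eta}\,\mu(dk)$$

has total mass at most one.

*Step 3: the effect of one kink.* We claim that, for every $k\in(\ell,w)$,

$$\Delta^{e_k}(x_1,s)-\Delta^{e_k}(x_J,b)\le\beta b\,\tau_J(k)\,\Phi(k). \tag{16}$$

If $k>w_J$, the second term equals $EX_b$. The first is at most $EX_s$ by Jensen's inequality, so (12) proves the claim.

Otherwise, let $Z=x_J+X_b=w_J\wedge(\ell_J+p\Theta)$ and $\varphi=\Pr(Z<k)$. Then $\varphi\le\Phi(k)\le\Pr(\Theta<y)\le1-\beta/p$, so that

$$\beta\varphi\le(p-\beta)(1-\varphi). \tag{17}$$

Note that $\Delta^{e_k}(x_1,s)\le0$ when $k\le x_1$. Three cases remain.

- If $k\le x_J$, then
$$-\Delta^{e_k}(x_J,b)=E(k-Z)^+\le(k-\ell_J)^+\varphi=\beta b\,\tau_J(k)\,\varphi.$$

- If $x_J<k\le x_1$, then (17) gives
$$-\Delta^{e_k}(x_J,b)\le\beta b\varphi-(k-x_J)(1-\varphi)\le\beta\varphi\Big(b-\frac{k-x_J}{p-\beta}\Big)=\beta b\,\tau_J(k)\,\varphi.$$

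- If $k>x_1$, the left side of (16) is the expectation of
$$X_s\wedge(k-x_1)-X_b\wedge(k-x_J).$$
On $\{Z<k\}$ this is at most $X_s-X_b\le\beta(b-s)$. On $\{Z\ge k\}$ it is at most $x_J-x_1\le-(p-\beta)(b-s)$, by (13). The expectation is nonpositive by (17).

*Step 4: the contradiction.* The term $\psi$ satisfies $\Delta^\psi(x_J,b)=0$, and $\Delta^\psi(x_1,s)\ge0$ by Jensen's inequality and (12). Substituting (15) into (14), and using (12) and (16), gives

$$\lambda\eta\,(b-s)\le\beta b\int\tau_J\,\Phi\,d\mu,\qquad\text{that is,}\qquad\int\tau_J\,d\nu\ge1-\frac sb.$$

The last inequality also holds trivially when $0<b<s$. Rescale $[\ell,w]$ to $[0,3]$, so that $J$ has length $|J|=3b/y$. Since $3s<y$, every nondegenerate interval $J\subset[0,3]$ satisfies $\int\tau_J\,d\nu>1-1/|J|$. This contradicts Lemma 3 in the Appendix. ■

# 5 Extensions and Future Research

## 5.1 Demand Densities

The original model assumes a demand density. Theorems 3 and 4 include that case, and the examples carry over as follows.

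**Proposition 1** *For all parameters satisfying (1) and every $N$, there are a finite horizon and a smooth, compactly supported demand density under which the first-period capacity changes direction at least $N$ times. Under (9), such densities give reversals by factors arbitrarily close to $1+1/p$ with $T=3$.*

**Proof.** Replace $\Theta$ by $\Theta+\varepsilon\xi$, where $\xi$ is independent with a smooth density supported in $[0,1]$. Each finite-horizon $v_t$ is Lipschitz, being concave and non-decreasing with $0\le v_t(a)\le(\alpha p)^{T-t}a$. By backward induction, the perturbed objectives in (2) converge uniformly as $\varepsilon\to0$. Optimal decisions therefore converge wherever the limit problem has a unique optimum. The same holds as $T\to\infty$.

By Theorem 1, we can fix $N+2$ asset levels in $I$ along which capacity alternately rises and falls strictly. These inequalities persist if $T$ is first taken large and $\varepsilon$ is then taken small. For the second claim, use the two asset levels of Theorem 2. ■

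## 5.2 Time-Varying Demand

The bounds need the demand distribution to be the same in each period.

**Proposition 2** *Assume (9), and let $T=3$. If the demand distributions of the first two periods may differ, the unique optimal first-period capacity can fall from $1/p$ at $a=1/p$ to $0$ at $a=1/\beta$.*

**Proof.** Let second-period demand equal 1, so that $u$ has slope $\alpha p$ on $(0,1)$ and slope 1 afterwards. Let first-period demand be 1 with probability $g$ and 0 otherwise. Near the segment $w=1$, $0<\ell<1$, we have $H^u=(1-g)u(\ell)+gu(w)$.

The proof of Theorem 2 applies to this segment with $\lambda=\alpha^2p(1-g)/\kappa$, provided that $\alpha pg>1$ and

$$\kappa/\alpha<(1-g)/g<\kappa p.$$

At $g=1/(\alpha p)$, the left inequality follows from (9) and the right one from $\alpha\beta<1$. Any slightly larger $g$ works. ■

## 5.3 Other Prices

For prices outside (11), we do not know the exact worst case. It is at most 3, and at least $1+1/p$ under (9). The constant 3 in Lemma 3 cannot be lowered at $\sigma=1/2$, as equal masses at the points 1 and 2 show. A better universal bound would therefore need further information about the value function. It also remains to find natural classes of demand distributions under which capacity is monotone.

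# 6 Conclusion

In the banking model under (1), more assets never lower the worst or the best outcome of the optimal decision. Capacity is proportional to the gap between these two outcomes, and that gap can widen and narrow infinitely often.

With stationary demand, however, the narrowing is limited. A richer organization keeps at least one third of the capacity of a poorer one, and at least the fraction $p/(p+1)$ at the prices in (11). Neither guarantee requires knowing the demand distribution or the horizon.

# A Appendix

**Lemma 3** *Let $\sigma\in(0,1)$, and let $\nu$ be a nonnegative measure on $[0,3]$ of mass at most one. Then some nondegenerate interval $J\subset[0,3]$ satisfies $\int\tau_J\,d\nu\le1-1/|J|$.*

**Proof.** By reflection, assume $\sigma\ge1/2$. Let $t_j=(1+2\sigma)\sigma^j$, and let $N\ge1$ be the least index with $t_{N+1}\le1$. Since $t_1\ge1$, we have $1\le t_N\le1/\sigma$. Define

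$$b_j=\frac{t_0-t_j}{2\sigma}\quad(0\le j\le N),\qquad b_{N+1}=1,\qquad\omega_j=b_{j+1}-\sigma b_j\ge0,$$

and

$$f=\tau_{[1,3]}+\sum_{j=0}^N\omega_j\,\tau_{[0,t_j]}.$$

The first tent peaks at $t_0$, and $\tau_{[0,t_j]}$ peaks at $t_{j+1}$. At each $t_i$ with $0\le i\le N+1$, the first tent equals $1-b_i$, and the sum equals $\sum_{j<i}\omega_j\sigma^{i-j-1}=b_i$. So $f(t_i)=1$. Also $f(0)=f(3)=0$, and $f$ is convex between consecutive points of $0,t_{N+1},\dots,t_0,3$. Thus $f\le1$.

If the lemma failed, integrating $f$ would give $1>1/2+V$, where summation yields

$$V=\sum_{j=0}^N\omega_j\Big(1-\frac1{t_j}\Big)=1-\frac1{t_N}+\frac{(1-\sigma)Nt_0}{2\sigma}-\frac{t_0-t_N}{2}.$$

It suffices to show that $V\ge1/2$.

If $N=1$, this is equivalent to $\sigma t_0+(1-\sigma)^2t_0^2\ge2$. With $\sigma=1/2+\epsilon$ and $0\le\epsilon<1/2$, the left side is

$$1+3\epsilon+2\epsilon^2+(1-\epsilon-2\epsilon^2)^2\ge2+\epsilon-2\epsilon^2\ge2.$$

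If $N\ge2$, then $t_2>1$, which forces $\sigma>0.65$. Write $t=t_N\in[1,20/13]$. We have $N=\ln(t_0/t)/\ln(1/\sigma)$. Since the logarithmic mean is at least the geometric mean, $(1-\sigma)/\ln(1/\sigma)\ge\sqrt\sigma$. Finally, $t_0/(2\sqrt\sigma)\in[1.42,1.5]$ for $\sigma\in[0.65,1]$. Therefore

$$V\ge\big[1.42\ln(1+2\sigma)-\sigma\big]+\Big[1-\frac1t+\frac{t-1}2-1.5\ln t\Big].$$

The first bracket is concave in $\sigma$ and exceeds $0.53$ at both $0.65$ and $1$. The second has derivative $(t-1)(t-2)/(2t^2)\le0$ and exceeds $-0.03$ at $t=20/13$. Hence $V>1/2$. ■
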